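# Dimension-Free Approximate K-Adaptability in Multi-Stage Robust Programming over Ellipsoids

Claude

*Autonomous unpublished manuscript*

K-adaptability approximates a dynamic robust optimization problem by preparing $K$ policies in advance. Under constraint uncertainty, the known general bounds on $K$ grow exponentially with the number of uncertain parameters, and choosing the policies is a nonconvex problem even if all decisions are continuous. We remove both obstacles at the price of a safety margin in the benchmark. Consider a problem with $T$ observation stages, an ellipsoidal uncertainty set, mixed-integer decisions and $L\ge2$ constraints that depend affinely on the parameters, possibly with random recourse. We construct a single static robust program whose solutions are exactly feasible and use fewer than $L^{\lceil T^2/\epsilon^2\rceil^T}$ policies, in any dimension. Its optimal value is at most that of the fully adaptive problem in which each uncertain constraint is tightened by $\epsilon$ times a uniform bound on its deviation from the nominal value. For fixed $T$, the order of the exponent is optimal for every $L\ge2$. For linear problems with fixed $T$ and $\epsilon$, we obtain a mixed-integer linear program of polynomial size, which is a linear program if all decisions are continuous. For two-stage problems, we also characterize the families of convex uncertainty sets on which a number of policies polynomial in $L$ suffices at every fixed margin.

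*Key words:* robust optimization, K-adaptability, multi-stage problems, random recourse, online learning

## 1. Introduction

Static robust optimization problems are often about as easy as their nominal versions. This changes once decisions can adapt to observations. Two-stage robust linear programs are NP-hard, and under random recourse even the best affine decision rule is hard to compute (Ben-Tal et al. 2004). With discrete recourse and uncertain constraints, two-stage problems become hard for the third level of the polynomial hierarchy (Goerigk et al. 2024).

Bertsimas and Caramanis (2010) propose to restrict the recourse to $K$ policies that are chosen in advance. Hanasusanto, Kuhn and Wiesemann (2015) analyze this approximation for two-stage binary programs with $Q$ uncertain parameters. They show that $Q+1$ policies are optimal under objective uncertainty, whereas all policies may be needed under constraint uncertainty. They also derive mixed-integer linear programming (MILP) formulations, and they leave open how to treat continuous recourse and how to treat several stages without an exponential increase in size.

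The theory of objective uncertainty has been developed further by Buchheim and Kurtz (2017) and Kurtz (2024a). For constraint uncertainty, Subramanyam et al. (2020) give a branch-and-bound scheme that admits continuous recourse. Multi-stage problems are addressed through iterative partitioning by Bertsimas and Dunning (2016) and Postek and den Hertog (2016), and through decomposition by Postek et al. (2023). These methods have no polynomial bound on the effort needed for a given accuracy. Xu and Jiang (2026) bound the iterations of a first-order method for two-stage problems with convex recourse, with constants that depend on the mixing of a Markov chain over the scenarios.

The general guarantees under constraint uncertainty depend on the dimension. Kedad-Sidhoum et al. (2023) prove convergence as $K\to\infty$ by a compactness argument. Kurtz (2024b) obtains bounds on $K$ that can be exponential in $Q$, and Rezaei et al. (2026) prove the rate $O(K^{-1/Q})$ for convex two-stage problems with Lipschitz data. El Housni and Goyal (2018) show that polynomially many policies cannot guarantee a good multiplicative ratio. It remains to understand whether a moderate number of policies offers any general guarantee of arbitrary accuracy in high dimension, and whether such policies can be computed.

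We study this question for the problem

$$
\begin{array}{lll}
\text{minimize} & c^\top x\\
\text{subject to} & z(\xi)=\big(x,y_1(\xi_{[1]}),\dots,y_T(\xi_{[T]})\big)\in\mathcal Z & \forall\xi\in\Xi\\
& g_\ell(z(\xi),\xi)\le-\delta & \forall\xi\in\Xi,\ \ell=1,\dots,L.
\end{array}\tag{$\mathcal P(\delta)$}
$$

The parameters $\xi=(\xi_1,\dots,\xi_T)$ lie in a nonempty compact convex set $\Xi\subseteq\mathbb R^Q$, and $y_t$ is chosen after $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ has been observed. Two-stage problems correspond to $T=1$. The set $\mathcal Z$ is arbitrary and holds all deterministic constraints, including integrality. The uncertain constraints have the form

$$g_\ell(z,\xi)=a_\ell(z)^\top\xi+b_\ell(z),$$

which allows for random recourse. An uncertain objective counts as one such constraint, with an epigraph variable in $x$. The problem of interest is $\mathcal P(0)$, and $\delta$ is a safety margin. We call an instance *linear* if $a_\ell$ and $b_\ell$ are affine and $\mathcal Z$ is described by linear inequalities and integrality requirements.

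We refer to $z(\cdot)$ as a *decision rule* and to its values as *policies*. The K-adaptability problem $\mathcal P_K(\delta)$ admits only decision rules with at most $K$ values. We denote the optimal values by $P(\delta)$ and $P_K(\delta)$.

A margin is meaningful only after scaling. An instance is *normalized* for a norm $\|\cdot\|$ if $\|a_\ell(z)\|_*\le1$ for all $\ell$ and all $z\in\mathcal Z$. This is achieved by dividing each uncertain constraint by a bound on its Lipschitz constant in $\xi$. If $\Xi$ lies in the unit ball, then a policy with margin $1$ at $\xi=0$ is feasible without any adaptation. A margin of $\epsilon$ is thus an $\epsilon$-fraction of the static safety margin.

**Example 1** *Let $\Xi=[-1,1]$, and minimize $x$ subject to $\xi-y(\xi)-x\le-\delta$ and $y(\xi)-\xi-x\le-\delta$. Then $P(\delta)=\delta$ and $P_K(0)=1/K$. No finite $K$ is exact, but $K$ policies match a fully adaptive decision maker who keeps a margin of $1/K$.*

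We ask how many policies ensure $P_K(0)\le P(\epsilon)$. A grid on $\Xi$ leads to a bound of the form $(C/\epsilon)^Q$. Our contributions, stated for normalized instances, are as follows.

1. We introduce a hierarchy of static robust programs whose variables form a tree of policies. Every level is a conservative approximation of $\mathcal P(0)$. If $\Xi$ is the Euclidean unit ball, possibly intersected with stagewise convex constraints that the origin satisfies, then level $d$ has value at most $P(T/\sqrt d)$. For $L\ge2$ it uses fewer than $L^{d^T}$ policies.

2. We prove a matching lower bound for K-adaptability itself. For fixed $T$ and all $K\ge L\ge2$, the worst-case margin over Euclidean balls of arbitrary dimension is $\Theta\big((\log L/\log K)^{1/(2T)}\big)$. The lower bound holds for binary recourse.

3. For fixed $T$ and $\epsilon$, linear instances over the ball reduce at margin $\epsilon$ to one MILP of polynomial size, with no restriction on $L$ or $Q$. For continuous decisions this is a polynomial-time approximation scheme with respect to the margin. For $T=1$, the exponent of its running time has the optimal order under the Gap Exponential Time Hypothesis (Gap-ETH).

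4. For $T=1$ we prove a dichotomy. On any family of convex bodies, each with its natural norm, either our hierarchy attains every fixed margin with a number of policies polynomial in $L$, or $2^L$ policies are needed at some fixed margin.

Several ingredients are known. For $L=T=1$, our upper bound is Maurey's approximate Carathéodory theorem (Pisier 1981), which Mirrokni et al. (2017) derive from mirror descent. Ben-Tal et al. (2015) apply online learning to static robust convex programs. For two-stage problems with right-hand side uncertainty only, the count $L^{O(1/\epsilon^2)}$ follows from the dual Sudakov inequality (Pajor and Tomczak-Jaegermann 1986). That covering argument fails under random recourse, where the relevant directions $a_\ell(z)$ change with the decision. Our branching resembles the clustering algorithm of Bădoiu et al. (2002), and learners nested on several time scales appear in Dagan et al. (2024) and Peng and Rubinstein (2024). The dichotomy relies on a regret bound of Rakhlin et al. (2015).

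The results have limits. The guarantee is void if $\mathcal P(\epsilon)$ is infeasible, as happens for uncertain equations. For $T\ge2$, it does not cover arbitrary convex couplings between the stages. The programs grow quickly with the level, and we make no claims about their numerical performance.

Section 2 treats two-stage problems, Section 3 contains the multi-stage results, and Section 4 concludes. The proofs are collected in the Electronic Companion.

**Notation** We write $[L]=\{1,\dots,L\}$. The sets $[L]^n$ and $[L]^{<n}$ contain the words over $[L]$ of length $n$ and of length less than $n$, respectively. We view words as nodes of a tree whose root is the empty word $\varnothing$. The length of $w$ is $|w|$, and $w_{<i}=w_1\cdots w_{i-1}$. We set $\kappa(n)=1+L+\dots+L^{n-1}$, so that $\kappa(n)<L^n$ for $L\ge2$. The dual norm is $\|\cdot\|_*$. Optimal values are infima and equal $+\infty$ for infeasible problems.

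## 2. The Policy Tree Problem with Two Stages

In this section we assume that $T=1$. We attach a policy to each node of $[L]^{<d}$ and consider the *policy tree problem*

$$
\begin{array}{lll}
\text{minimize} & c^\top x\\
\text{subject to} & z^v=(x,y^v)\in\mathcal Z & \forall v\in[L]^{<d}\\
& \displaystyle\frac1d\sum_{i=1}^d g_{w_i}(z^{w_{<i}},\xi)\le-\delta & \forall w\in[L]^d,\ \forall\xi\in\Xi,
\end{array}\tag{$\mathcal H_d(\delta)$}
$$

with optimal value $H_d(\delta)$. This is an ordinary static robust program. It contains no partition of $\Xi$ and no assignment variables, and it is linear whenever the instance is. Level $d=1$ is the static robust counterpart.

Once $\xi$ is known, we start at the root. If the current policy violates constraint $\ell$, we move to child $\ell$. The averaged constraints rule out $d$ failures in a row.

**Observation 1** *The policies of any feasible solution to $\mathcal H_d(\delta)$ define a feasible decision rule for $\mathcal P_{\kappa(d)}(\delta)$.*

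**Example 2** *In Example 1, take $d=2$ and $(y^\varnothing,y^1,y^2)=(0,1,-1)$. The four constraints of $\mathcal H_2(0)$ require $x$ to be at least $\xi-\frac12$, $\frac12$, $\frac12$ and $-\xi-\frac12$. Hence $x=\frac12$ is feasible, while the static optimum is $1$.*

The loss from averaging is governed by an online learning game. For a nonempty compact convex set $U$ in a normed space, define the minimax average regret

$$
r_d(U)=\frac1d\,\min_{u_1\in U}\max_{\|a_1\|_*\le1}\cdots\min_{u_d\in U}\max_{\|a_d\|_*\le1}\ \max_{u\in U}\ \sum_{i=1}^d a_i^\top(u-u_i).
$$

All extrema are attained by compactness and continuity. We call an optimal strategy of the minimizing player a *learner* for $U$. The following bounds are standard (Shalev-Shwartz 2012).

**Lemma 1** *Let $U\subseteq\mathbb R^m$ lie in the unit ball. Then $r_d(U)\le1/\sqrt d$ for the Euclidean norm, and $r_d(U)\le\sqrt{2\ln(2m)/d}$ for the 1-norm.*

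**Theorem 1** *For every norm, every normalized two-stage instance and every $\delta\in\mathbb R$,*

$$P(\delta)\le P_{\kappa(d)}(\delta)\le H_d(\delta)\le P\big(\delta+r_d(\Xi)\big).$$

In particular, for the Euclidean norm and any convex $\Xi$ in the unit ball, $\kappa(\lceil\epsilon^{-2}\rceil)$ policies attain the margin $\epsilon$. This number does not depend on $Q$, on the number of decisions or on the deterministic constraints.

**Remark 1 (Progressive Approximation)** *Theorem 1 gives $H_d(-r_d(\Xi))\le P(0)\le H_d(0)$. The same model therefore bounds the fully adaptive optimum from both sides.*

**Remark 2** *The formulation of Hanasusanto et al. (2015, Theorem 5) is indexed by vectors that record one violated constraint per policy. Problem $\mathcal H_d$ keeps this idea and makes two changes. The $i$-th policy may depend on the violations recorded before it, and the multipliers of the constraints are fixed to $1/d$. The second change removes the bilinear terms, and the first makes the resulting loss small. For $L=1$, we recover the equal-weight restriction that those authors use as a starting heuristic.*

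### 2.1. The Role of the Uncertainty Set

A convex body $\Xi$ has a *natural norm*, whose unit ball is $(\Xi-\Xi)/2$. An instance is normalized for this norm exactly if each $g_\ell(z,\cdot)$ varies by at most $2$ over $\Xi$. We now determine the sets that admit dimension-free guarantees on this scale.

Let $\mathcal A$ be the set of affine functions from $\Xi$ to $[-1,1]$. The *sequential fat-shattering dimension* $\mathrm{fat}_\alpha(\Xi)$ is the largest $n$ for which there are $\varphi_v\in\mathcal A$ and $\theta_v\in\mathbb R$, $v\in\{\pm1\}^{<n}$, and points $\xi^s\in\Xi$, $s\in\{\pm1\}^n$, with

$$s_i\big(\varphi_{s_{<i}}(\xi^s)-\theta_{s_{<i}}\big)\ge\alpha/2\qquad\forall s,\ \forall i\in[n].\tag{1}$$

**Theorem 2** *Let $\mathfrak F$ be a family of convex bodies of arbitrary dimensions. Consider two-stage instances with $\Xi\in\mathfrak F$ that are normalized for the natural norm.*

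*(i) If $\sup_{\Xi\in\mathfrak F}\mathrm{fat}_\alpha(\Xi)<\infty$ for all $\alpha>0$, then for every $\epsilon>0$ there is a level $d$, independent of $L$, such that all these instances satisfy $P_{\kappa(d)}(0)\le H_d(0)\le P(\epsilon)$.*

*(ii) Otherwise there is $\epsilon>0$ such that, for every $L$, one of these instances has binary recourse, $L$ uncertain constraints, $P(\epsilon)<\infty$ and $P_K(0)=\infty$ for all $K<2^L$.*

Ellipsoids fall under case (i), and boxes fall under case (ii). The instance in (ii) is a tree version of the box example of Hanasusanto et al. (2015, Theorem 4). Examples of this type are thus the only obstruction to a bound that is polynomial in $L$ and uniform over the family. Whenever K-adaptability obeys such a bound at every margin, so does the policy tree problem.

## 3. The Policy Tree Problem with Multiple Stages

For $T\ge2$ we cannot simply switch policies after a violation, since earlier decisions have already been implemented. We therefore use a deeper tree in which early decisions change rarely.

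Let $n=d^T$ and $n_t=d^{T-t}$ for $t=0,\dots,T$. We introduce a copy $y_t^v$ of the stage-$t$ decision for each $v\in[L]^{<n}$ whose length is a multiple of $n_t$. Let $[v]_t$ be the longest prefix of $v$ whose length is a multiple of $n_t$. The policy at node $v$ is

$$z^v=\big(x,y_1^{[v]_1},\dots,y_T^{[v]_T}\big).$$

We also copy the parameters, using the convex set

$$\Xi^{(d)}=\big\{(\xi^1,\dots,\xi^n)\in\Xi^n:\ \xi^i_t=\xi^j_t\ \text{ whenever }\lceil i/n_{t-1}\rceil=\lceil j/n_{t-1}\rceil\big\}.$$

The multi-stage policy tree problem is

$$
\begin{array}{lll}
\text{minimize} & c^\top x\\
\text{subject to} & z^v\in\mathcal Z & \forall v\in[L]^{<n}\\
& \displaystyle\frac1n\sum_{i=1}^n g_{w_i}(z^{w_{<i}},\xi^i)\le-\delta & \forall w\in[L]^n,\ \forall(\xi^1,\dots,\xi^n)\in\Xi^{(d)}.
\end{array}\tag{$\mathcal H_d(\delta)$}
$$

This is again a static robust program, and for $T=1$ it is the problem of Section 2. Our guarantee applies to sets of the form

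$$\Xi=\{\xi\in\Xi_1\times\dots\times\Xi_T:\ \|\xi\|_p\le1\},\qquad p\in\{1,2\},\tag{2}$$

where each $\Xi_t$ is closed and convex and contains the origin. Every nondegenerate ellipsoid takes this form after centering and a lower triangular (Cholesky) change of variables, which preserves the order in which information arrives. After translation and scaling, the form (2) also covers concentric intersections of balls and boxes, products of compact convex sets and, for $p=1$, budget sets whose budget is shared across the stages.

**Theorem 3** *Let $d\ge1$, $\delta\in\mathbb R$ and $K=\kappa(d^T)$.*

*(i) For any $\Xi$, every feasible solution to $\mathcal H_d(\delta)$ yields a feasible decision rule for $\mathcal P_K(\delta)$ with the same $x$. Hence $P(\delta)\le P_K(\delta)\le H_d(\delta)$.*

*(ii) If $\Xi$ has the form (2) and the instance is normalized for $\|\cdot\|_p$, then every $x$ that is feasible in $\mathcal P(\delta+Tr)$ extends to a feasible solution to $\mathcal H_d(\delta)$. Hence*

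$$H_d(\delta)\le P(\delta+Tr),\qquad\text{where } r=\begin{cases}1/\sqrt d&\text{if }p=2,\\ \sqrt{2\ln(2Q+2)/d}&\text{if }p=1.\end{cases}$$

**Remark 3** *For linear instances without integer variables, convex combinations of decision rules show that $P(\cdot)$ is convex. If $Tr\le\epsilon\le1$ and $P(0)$ and $P(1)$ are finite, then part (ii) bounds the optimality gap: $H_d(0)-P(0)\le\epsilon\,(P(1)-P(0))$.*

The bound on $K$ has a version that needs no normalization. It compares K-adaptability with a fully adaptive decision maker who tolerates measurement errors.

**Corollary 1** *Let $\Xi$ have the form (2) with $p=2$. Suppose that a decision rule with values in $\mathcal Z$ satisfies $g_\ell(z(\xi),\xi')\le0$ for all $\ell$, all $\xi\in\Xi$ and all $\xi'\in\mathbb R^Q$ with $\|\xi'-\xi\|_2\le\epsilon$. Then its here-and-now decision is feasible in $\mathcal P_K(0)$ for $K=\kappa(\lceil T^2/\epsilon^2\rceil^T)$.*

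### 3.1. Optimality of the Number of Policies

The policy tree problem is a restriction of the K-adaptability problem, so one might expect freely chosen policies to do much better. In the worst case they do not.

**Theorem 4** *Let $L\ge2$ and $d,T\ge1$. In each of the following settings there is a normalized linear instance with binary recourse and $L$ uncertain constraints such that $P(\epsilon)<\infty$, but $P_K(0)=\infty$ for all $K<L^{d^T}$.*

*(i) The norm is Euclidean, $\Xi$ is the unit ball of dimension $O(Td^{T+2}\log L)$, and $\epsilon=1/(9\sqrt{dT})$.*

*(ii) The norm is the $\infty$-norm, $T=1$, $\Xi=[-1,1]^Q$ with $Q=O(d^2\log L)$, and $\epsilon=1/8$.*

In the construction, each further stage lets nature single out one earlier constraint for verification. In this way $L$ constraints enforce $L^d$ constraints on the preceding stage, and the effect compounds. The instances have at least one binary variable per policy, so the bound concerns the dependence on $L$, $T$, $\epsilon$ and $Q$.

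For $d=2$, part (i) requires $L^{2^T}$ policies at a margin of order $T^{-1/2}$, where a two-stage problem needs only $L^{O(T)}$. The growth in the number of stages that Hanasusanto et al. (2015) encountered is therefore unavoidable for any model that lists its policies and attains this margin. Part (ii) shows that on a box, two uncertain constraints can force $2^{\Omega(\sqrt Q)}$ policies at a constant margin.

**Corollary 2** *Let $K\ge L\ge2$. Let $\epsilon^\star$ be the infimum of all $\epsilon$ such that $P_K(0)\le P(\epsilon)$ for all normalized instances over Euclidean unit balls with $T$ observation stages and $L$ uncertain constraints. Then*

$$\frac1{9\sqrt{2dT}}\le\epsilon^\star\le\frac T{\sqrt d},\qquad\text{where } d=\big\lfloor(\log_LK)^{1/T}\big\rfloor.$$

### 3.2. Reformulation as a Mixed-Integer Linear Program

For linear instances, $\mathcal H_d(0)$ can be dualized like any static robust linear program. A polyhedral outer approximation of the ball gives the next result, which needs no Big-M constants.

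**Theorem 5** *Let $\epsilon\in(0,1]$ be rational and $d=\lceil4T^2/\epsilon^2\rceil$. Consider a linear instance with rational data that is normalized for the Euclidean norm, where $\Xi$ has the form (2) with $p=2$ and polyhedra $\Xi_t$. In time polynomial in the input length, $d^T$ and $L^{d^T}$, one can construct a MILP with the following properties.*

*(i) Its optimal value lies between $P(0)$ and $P(\epsilon)$.*

*(ii) Each feasible solution yields a feasible decision rule for $\mathcal P(0)$ with the same cost.*

*(iii) Its integer variables are copies of the integer variables of the instance.*

For fixed $T$ and $\epsilon$, a continuous multi-stage problem with random recourse is thus approximated by one linear program of polynomial size. For $T=1$, the running time is $S^{O(1/\epsilon^2)}$ on inputs of length $S$. This cannot be improved substantially by any method.

**Theorem 6** *Assume Gap-ETH. There is $\gamma>0$ such that, for every sufficiently small fixed $\epsilon>0$, no algorithm with running time $O(S^{\gamma/\epsilon^2})$ distinguishes $P(\epsilon)<\infty$ from $P(0)=\infty$. This holds for normalized two-stage linear instances over the Euclidean unit ball with continuous decisions and right-hand side uncertainty only.*

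## 4. Conclusion

Under constraint uncertainty, exact K-adaptability can require every policy. With a safety margin in the benchmark, the geometry of the uncertainty set becomes decisive. On ellipsoids, and for a fixed number of stages and $L\ge2$, the worst-case number of policies is $L^{\Theta(\epsilon^{-2T})}$ as $\epsilon\to0$, independently of the dimension. The bound is attained by a static robust program that is conservative, preserves linearity and also provides progressive bounds.

Our lower bound on the number of policies uses binary recourse. We do not know whether the same dependence on $T$ is necessary when all decisions are continuous.

## E-Companion: Proofs

**Proof of Observation 1.** Suppose that for some $\xi\in\Xi$ every policy violates a constraint. Choose $w_1,\dots,w_d$ successively so that $g_{w_i}(z^{w_{<i}},\xi)>-\delta$. The average of these inequalities contradicts the constraint indexed by $w$. ∎

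**Proof of Lemma 1.** Let $\Phi$ be continuous and 1-strongly convex on $U$, with $\max_U\Phi-\min_U\Phi\le\Delta$. Set $\Psi(\theta)=\max_{u\in U}\{\theta^\top u-\Phi(u)\}$, with maximizer $u(\theta)$. Strong convexity gives $\theta^\top u-\Phi(u)\le\Psi(\theta)-\frac12\|u-u(\theta)\|^2$ on $U$, and hence

$$\Psi(\theta+h)\le\Psi(\theta)+h^\top u(\theta)+\tfrac12\|h\|_*^2.$$

Play $u_i=u(\eta\sum_{j<i}a_j)$ with $\eta=\sqrt{2\Delta/d}$. Telescoping shows that every $u\in U$ satisfies

$$\eta\sum_ia_i^\top u-\Phi(u)\le\Psi\Big(\eta\sum_ia_i\Big)\le-\min_U\Phi+\eta\sum_ia_i^\top u_i+\frac{d\eta^2}2.$$

Thus $r_d(U)\le\sqrt{2\Delta/d}$. In the Euclidean case, take $\Phi=\frac12\|\cdot\|_2^2$ and $\Delta=\frac12$.

For the 1-norm, play on the set of all $(u^+,u^-)$ in the probability simplex of $\mathbb R^{2m}$ with $u^+-u^-\in U$, against the vectors $(a_i,-a_i)$. This set maps onto $U$. On it, the negative entropy is 1-strongly convex for the 1-norm, and we can take $\Delta=\ln(2m)$. ∎

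**Proof of Theorem 1.** By Observation 1, only the last inequality remains. Let $r=r_d(\Xi)$, and let $z(\cdot)$ be feasible in $\mathcal P(\delta+r)$. We label the tree from the root downwards. At a node $v$, let $\xi^v$ be the move of a learner for $\Xi$ that has seen the vectors $a_{v_i}(z^{v_{<i}})$, $i=1,\dots,|v|$. Set $z^v=z(\xi^v)\in\mathcal Z$. For all $w\in[L]^d$ and $\xi\in\Xi$,

$$\sum_{i=1}^dg_{w_i}(z^{w_{<i}},\xi)=\sum_{i=1}^dg_{w_i}(z^{w_{<i}},\xi^{w_{<i}})+\sum_{i=1}^da_{w_i}(z^{w_{<i}})^\top(\xi-\xi^{w_{<i}}).$$

The first sum on the right is at most $-d(\delta+r)$. The second is the regret in one play of the game, so it is at most $dr$. Thus the tree is feasible in $\mathcal H_d(\delta)$, with the same $x$. ∎

**Proof of Theorem 2.** (i) We use three results from Rakhlin et al. (2015, Sections 3 and 5). Consider a $d$-round online game with compact move sets and a continuous loss with values in $[-1,1]$. Let $V_d$ be the minimax regret of a randomized learner. Let $\mathfrak R_d$, $\mathcal N_\infty(\alpha)$ and $\mathrm{fat}_\alpha$ be the sequential Rademacher complexity, covering number and fat-shattering dimension of the loss class. Then, for $\alpha\in(0,1]$,

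$$V_d/d\le2\mathfrak R_d,\qquad\mathfrak R_d\le\alpha+\sqrt{2\ln\mathcal N_\infty(\alpha)/d},\qquad\mathcal N_\infty(\alpha)\le(2ed/\alpha)^{\mathrm{fat}_\alpha}.$$

We apply this to the moves $\xi\in\Xi$ and $\varphi\in\mathcal A$, with loss $\varphi(\xi)$. The slopes of the functions in $\mathcal A$ form the dual unit ball of the natural norm, which is symmetric. Constant terms cancel in the regret, and a randomized move can be replaced by its mean. Hence $V_d=d\,r_d(\Xi)$, and

$$r_d(\Xi)\le2\alpha+2\sqrt{2\,\mathrm{fat}_\alpha(\Xi)\ln(2ed/\alpha)/d}.$$

For $\alpha=\min\{\epsilon/4,1\}$ and large $d$, the right-hand side is at most $\epsilon$ for all $\Xi\in\mathfrak F$. Theorem 1 gives the claim.

(ii) Choose $\alpha$ for which the supremum is infinite, and set $\epsilon=\alpha/3$. Given $L$, take $\Xi\in\mathfrak F$ satisfying (1) with $n=L$. The recourse decision selects one $s\in\{\pm1\}^L$, encoded as a binary unit vector. The objective is zero, and

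$$g_i(s,\xi)=-s_i\big(\varphi_{s_{<i}}(\xi)-\theta_{s_{<i}}\big)-\epsilon,\qquad i\in[L].$$

The instance is normalized. For any $\xi$, the signs can be chosen successively so that all $g_i\le-\epsilon$. Hence $P(\epsilon)<\infty$. If $s'$ first differs from $s$ in position $i$, then $g_i(s',\xi^s)\ge\alpha/2-\epsilon>0$. Thus $s$ is the only feasible policy at $\xi^s$, and all $2^L$ policies are needed. ∎

**Proof of Theorem 3.** Call $v\in[L]^{<n}$ a *$t$-node* if $|v|$ is a multiple of $n_t$. Its *$t$-block* is the set $\{vu:|u|<n_t\}$. We split each word $w\in[L]^{n_{t-1}}$ as $w=w^1\cdots w^d$ with $w^j\in[L]^{n_t}$, and we write $w^{<j}=w^1\cdots w^{j-1}$. The $(t-1)$-block of a $(t-1)$-node $v$ is the disjoint union of the $t$-blocks of the distinct nodes of the form $vw^{<j}$, $j\in[d]$.

For a $t$-node $v$, a word $w\in[L]^{n_t}$ and a history $\xi_{[t]}$ of a point of $\Xi$, define $F_t(v,w;\xi_{[t]})$ by $F_T(v,\ell;\xi)=g_\ell(z^v,\xi)$ and

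$$F_{t-1}(v,w;\xi_{[t-1]})=\sup_{\xi_t}\ \frac1d\sum_{j=1}^dF_t(vw^{<j},w^j;\xi_{[t]}).\tag{EC.1}$$

The supremum is over all $\xi_t$ for which $\xi_{[t]}$ is a history of a point of $\Xi$. In $\Xi^{(d)}$, each of the consecutive groups of $n_{t-1}$ indices shares one copy of $\xi_t$. Given the copies from earlier stages, different groups can be optimized separately. The robust constraints of $\mathcal H_d(\delta)$ are therefore equivalent to

$$F_0(\varnothing,w)\le-\delta\qquad\forall w\in[L]^n.\tag{EC.2}$$

*Proof of (i).* We select $t$-nodes $v^t$, depending only on $\xi_{[t]}$, such that

$$F_t(v^t,w;\xi_{[t]})\le-\delta\qquad\forall w\in[L]^{n_t}.\tag{EC.3}$$

By (EC.2), we can start with $v^0=\varnothing$. Given $v^{t-1}$ and $\xi_t$, some $t$-node in the $(t-1)$-block of $v^{t-1}$ satisfies (EC.3). Otherwise we could choose $w^1,\dots,w^d$ successively with $F_t(v^{t-1}w^{<j},w^j;\xi_{[t]})>-\delta$, and (EC.1) would contradict (EC.3) for $t-1$. Let $v^t$ be the first such node in a fixed order, and implement $y_t^{v^t}$.

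The final node $v^T$ lies in the $t$-block of $v^t$ for each $t$, so $[v^T]_t=v^t$. The implemented decisions thus form the policy $z^{v^T}\in\mathcal Z$. It satisfies all uncertain constraints by (EC.3) for $t=T$. There are $\kappa(n)$ nodes, which proves (i).

*Proof of (ii).* We proceed in three steps. An additional variable $\rho$ records the radius that nature has not yet used.

*Step 1: Concave value functions.* For $\rho\ge0$, let

$$U_t(\rho)=\{(\xi_t,\rho')\in\Xi_t\times\mathbb R_+:\ \|(\xi_t,\rho')\|_p\le\rho\}.$$

This set is compact and convex, and it contains the origin. Define $G_T(v,\ell;\xi,\rho)=g_\ell(z^v,\xi)$ and

$$G_{t-1}(v,w;\xi_{[t-1]},\rho)=\max_{(\xi_t,\rho')\in U_t(\rho)}\ \frac1d\sum_{j=1}^dG_t(vw^{<j},w^j;\xi_{[t]},\rho').\tag{EC.4}$$

The function $G_t(v,w;\cdot)$ depends only on the policies in the $t$-block of $v$. We claim that if these policies lie in $\mathcal Z$, then

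$$G_t(v,w;\xi_{[t]},\rho)=a^\top\xi_{[t]}+\psi(\rho),\tag{EC.5}$$

where $\psi$ is concave, nondecreasing and $\alpha$-Lipschitz on $\mathbb R_+$, and $\|(a,\alpha)\|_*\le1$.

For $t=T$ this is the normalization, with $\alpha=0$. If the claim holds for $t$, then the average in (EC.4) has the same form, with data $(\bar a,\bar\alpha,\bar\psi)$. Write $\bar a=(a',a'')$, where $a''$ multiplies $\xi_t$. Then $G_{t-1}=a'^\top\xi_{[t-1]}+\psi(\rho)$ with

$$\psi(\rho)=\max\{a''^\top\xi_t+\bar\psi(\rho'):(\xi_t,\rho')\in U_t(\rho)\}.$$

The function $\psi$ is nondecreasing. It is concave because the objective is concave and the constraints are jointly convex in $(\xi_t,\rho',\rho)$. We have $\psi(0)=\bar\psi(0)$, and Hölder's inequality gives $\psi(\rho)-\psi(0)\le\alpha\rho$ for $\alpha=\|(a'',\bar\alpha)\|_*$. By concavity, $\psi$ is $\alpha$-Lipschitz. As the dual norm is the 2-norm or the $\infty$-norm, $\|(a',\alpha)\|_*=\|(\bar a,\bar\alpha)\|_*\le1$. This proves (EC.5).

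*Step 2: Construction of the tree.* Fix a feasible decision rule $(x,y_1(\cdot),\dots,y_T(\cdot))$ for $\mathcal P(\delta+Tr)$, and use the same $x$ in the tree. A *$t$-state* is a pair $(\hat\xi_{[t]},\hat\rho)\in\Xi_1\times\dots\times\Xi_t\times\mathbb R_+$ of $p$-norm at most $1$. Padding with zeros shows that $\hat\xi_{[t]}$ is a history of a point of $\Xi$. We prove the following by backward induction on $t$.

> Let $v$ be a $t$-node and $(\hat\xi_{[t]},\hat\rho)$ a $t$-state with $y_s^{[v]_s}=y_s(\hat\xi_{[s]})$ for all $s\le t$. Then the variables of the stages $s>t$ in the $t$-block of $v$ can be chosen so that all policies in this block lie in $\mathcal Z$ and $G_t(v,w;\hat\xi_{[t]},\hat\rho)\le-\delta-tr$ for all $w\in[L]^{n_t}$.

For $t=T$ we have $z^v=z(\hat\xi)$, and the statement follows from the feasibility of the rule.

Assume the statement for $t$, and let $v$ and $(\hat\xi_{[t-1]},\hat\rho)$ satisfy its hypothesis for $t-1$. The set $U=U_t(\hat\rho)$ lies in a unit ball of dimension at most $Q+1$, so $r_d(U)\le r$ by Lemma 1. We process the nodes $v'=vw^{<j}$ in order of increasing $j\in[d]$. Each receives a point of $U$, and its $t$-block is then filled.

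When we reach $v'$, its ancestors $vw^{<i}$, $i<j$, have received points $u_i\in U$, and the functions

$$f_i(\xi_t,\rho')=G_t\big(vw^{<i},w^i;(\hat\xi_{[t-1]},\xi_t),\rho'\big)$$

are determined. By (EC.5), $f_i$ is concave. Taking the right derivative in $\rho'$ gives a supergradient $\beta_i$ of $f_i$ at $u_i$ with $\|\beta_i\|_*\le1$. Let $u_j=(\hat\xi_t,\hat\rho')$ be the move of a fixed learner for $U$ after $\beta_1,\dots,\beta_{j-1}$. This point depends only on $v'$. Since $u_j\in U_t(\hat\rho)$, the pair $(\hat\xi_{[t]},\hat\rho')$ is a $t$-state. We set $y_t^{v'}=y_t(\hat\xi_{[t]})$. As $[v']_s=[v]_s$ for $s<t$, the induction hypothesis applies to $v'$ and fills its $t$-block. These blocks are disjoint, so no variable is assigned twice.

Now fix $w=w^1\cdots w^d$. The induction hypothesis gives $f_j(u_j)\le-\delta-tr$ for all $j\in[d]$. Hence every $u\in U$ satisfies

$$\frac1d\sum_{j=1}^df_j(u)\le\frac1d\sum_{j=1}^df_j(u_j)+\frac1d\sum_{j=1}^d\beta_j^\top(u-u_j)\le-\delta-tr+r.$$

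By (EC.4), this is the statement for $t-1$.

*Step 3: Feasibility.* For $t=0$, $v=\varnothing$ and $\hat\rho=1$, Step 2 yields policies in $\mathcal Z$ with $G_0(\varnothing,w;1)\le-\delta$ for all $w$. For a history of a point of $\Xi$, put $\rho_t=(1-\|\xi_{[t]}\|_p^p)^{1/p}$, with $\rho_0=1$. Then $(\xi_t,\rho_t)\in U_t(\rho_{t-1})$. Backward induction in (EC.1) and (EC.4) gives $F_t(v,w;\xi_{[t]})\le G_t(v,w;\xi_{[t]},\rho_t)$. Thus (EC.2) holds. ∎

**Proof of Corollary 1.** Replace $\mathcal Z$ with the range of the given rule. Where $a_\ell(z)\ne0$, divide $g_\ell(z,\cdot)$ by $\|a_\ell(z)\|_2$. Where $a_\ell(z)=0$, the function is a nonpositive constant, and we replace it with $-\epsilon$. This does not change the set of parameters for which a policy is feasible, and the new instance is normalized. Taking $\xi'=\xi+\epsilon a_\ell(z(\xi))/\|a_\ell(z(\xi))\|_2$ shows that the rule is feasible in the new problem $\mathcal P(\epsilon)$. Theorem 3, which makes no assumption on how $g_\ell$ depends on $z$, applies with $d=\lceil T^2/\epsilon^2\rceil$. ∎

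Theorem 4 rests on the following construction. Let $L_t=L^{d^{T-t}}$ for $t=0,\dots,T$. For $t\ge1$, let $V_t$ be the tree of words of length at most $d$ over $[L_t]$. It has $L_t^d=L_{t-1}$ leaves, which we number $1,\dots,L_{t-1}$.

**Lemma 2** *Let $L\ge2$ and $\epsilon>0$. Suppose that for each $t$ there are linear functions $\varphi_u(\xi_t)$, $u\in V_t\setminus\{\varnothing\}$, with slopes of dual norm at most $1$, and a point $\xi_t^w$ for each leaf $w$ of $V_t$, such that*

$$\big|\varphi_u(\xi_t^w)-8\epsilon\,\mathbb I[u\text{ is a prefix of }w]\big|<\epsilon.\tag{EC.6}$$

*Suppose also that $\Xi$ contains every combination of these points, one per stage. Then there is a normalized linear instance with binary recourse and $L$ uncertain constraints such that $P(\epsilon)<\infty$ and $P_K(0)=\infty$ for all $K<L^{d^T}$.*

*Proof.* We assign affine functions, called *tests*, to each node $v\in V_t$.

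- If $v$ is not the root, it has the test $\epsilon-\varphi_v$.
- If $v$ is not a leaf, it has the test $\varphi_u-3\epsilon$ for each of its first $L_t-2$ children $u$. It also has the test $\frac12(\varphi_{u'}+\varphi_{u''})-3\epsilon$ for its last two children $u',u''$.

A node has at most $L_t$ tests, and a leaf has exactly one. The tests have two properties.

(a) *For every $\xi_t$, some node has all of its tests at most $-\epsilon$.* Start at the root, and move to a child $u$ with $\varphi_u(\xi_t)\ge2\epsilon$ as long as one exists. The node where this process stops has the required property.

(b) *At $\xi_t^w$, every node $v\ne w$ has a positive test.* If $v$ is not a prefix of $w$, then $\varphi_v<\epsilon$ by (EC.6). If $v$ is a proper prefix, then one child has a value above $7\epsilon$, and all children have values above $-\epsilon$. The test that involves this child is positive.

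In our instance, the stage-$t$ decision selects a node $v^t\in V_t$. To the selections $v^1,\dots,v^t$ we associate a list of $L_t$ affine functions of $\xi_{[t]}$. The list contains the tests of $v^t$. If $t\ge2$ and $v^t$ is the $j$-th leaf, it also contains the $j$-th entry of the list of $v^1,\dots,v^{t-1}$. There is room for this entry because $L_t\ge2$. Unused positions hold the constant $-\epsilon$. The $L_T=L$ entries of the final list are the functions $g_\ell$, and the objective is zero.

To obtain a linear instance, introduce in stage $t$ one binary variable per sequence $(v^1,\dots,v^t)$. The stage-1 variables sum to one, and the variables of the one-step extensions of a sequence sum to the variable of that sequence. Then $g_\ell$ is the sum of the stage-$T$ variables, each multiplied by the $\ell$-th entry of its list. The instance is normalized.

If each $v^t$ is selected according to (a), then all entries of all lists are at most $-\epsilon$. Hence $P(\epsilon)<\infty$.

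Now consider a feasible decision rule for $\mathcal P(0)$, and suppose that it answers $\xi_1^w$ with $v^1\ne w$. By (b), the first list has a positive entry. If the $j$-th entry of the list of stage $t<T$ is positive, let $\xi_{t+1}$ be the point of the $j$-th leaf of $V_{t+1}$. If the rule selects this leaf, then the next list inherits the positive entry. If it does not, then the next list has a positive entry by (b). Thus the final list has a positive entry, which contradicts feasibility. The rule must therefore answer $\xi_1^w$ with $w$ for each of the $L_0=L^{d^T}$ leaves of $V_1$. ∎

**Proof of Theorem 4.** By Hoeffding's inequality and a union bound, for any $N\ge2$ and $\theta\in(0,1)$ there are $N$ vectors in $\{\pm1\}^m$, with $m=O(\theta^{-2}\log N)$, whose pairwise inner products are at most $\theta m$ in absolute value. Note that $|V_t|\le2L^{d^T}$.

(i) Take $\theta=1/(9d)$. After scaling, we obtain unit vectors $q_u$, $u\in V_t$, of dimension $O(d^{T+2}\log L)$ with $|q_u^\top q_{u'}|\le\theta$ for $u\neq u'$. Set

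$$\varphi_u(\xi_t)=q_u^\top\xi_t,\qquad\xi_t^w=8\epsilon\sum_uq_u,$$

where the sum runs over the $d$ nonempty prefixes of $w$. The left-hand side of (EC.6) is at most $8\epsilon d\theta<\epsilon$. Moreover,

$$\|\xi_t^w\|_2^2\le64\epsilon^2(d+d^2\theta)<81\epsilon^2d=1/T.$$

Hence all combinations of these points lie in the unit ball, and Lemma 2 applies.

(ii) Take $\theta=1/9$ and sign vectors $s_u\in\{\pm1\}^m$, $u\in V_1$, with $m=O(d\log L)$. Split $\xi\in[-1,1]^{dm}$ into $d$ segments of length $m$. Let $\varphi_u(\xi)$ be the inner product of $s_u/m$ with segment $|u|$. Its slope has 1-norm $1$. Let segment $i$ of $\xi^w$ be $s_u$, where $u$ is the prefix of $w$ of length $i$. Then $\varphi_u(\xi^w)=1$ if $u$ is a prefix of $w$, and $|\varphi_u(\xi^w)|\le1/9$ otherwise. Lemma 2 applies with $\epsilon=1/8$. ∎

**Proof of Corollary 2.** We have $\kappa(d^T)\le K<L^{(d+1)^T}$. The upper bound follows from Theorem 3. The lower bound follows from Theorem 4(i), applied with $d+1\le2d$ in place of $d$. ∎

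**Proof of Theorem 5.** Let $m=\lceil Q/\epsilon\rceil$. In (2), replace the unit ball with the polytope

$$B'=\Big\{\zeta\in[-1,1]^Q:\ \sum_{q=1}^Q\ \max_{k\in\{-m,\dots,m\}}\Big(\frac{2k}m\zeta_q-\frac{k^2}{m^2}\Big)\le1\Big\},$$

and call the resulting set $\Xi'$. With $Q$ auxiliary variables, $B'$ is described by $O(Qm)$ inequalities. Each maximum lies between $\zeta_q^2-1/(4m^2)$ and $\zeta_q^2$. Hence $B'$ contains the unit ball and lies in the ball of radius $1+\epsilon/8$. Since each $\Xi_t$ is convex and contains the origin, $\Xi\subseteq\Xi'\subseteq(1+\epsilon/8)\,\Xi$.

Consider $\mathcal H_d(0)$ over $\Xi'$. Each of its $L^{d^T}$ robust constraints bounds the optimal value of a feasible and bounded linear program whose objective coefficients are affine in the decisions. Dualizing these programs gives a MILP of the stated size that has property (iii). Theorem 3(i), applied to $\Xi'\supseteq\Xi$, gives property (ii) and the lower bound $P(0)$.

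For the upper bound, note that $T/\sqrt d\le\epsilon/2$. By Theorem 3(ii), every $x$ that is feasible in $\mathcal P(\epsilon)$ extends to a feasible solution to $\mathcal H_d(\epsilon/2)$ over $\Xi$. Dividing a point of $\Xi'^{(d)}$ by $1+\epsilon/8$ gives a point of $\Xi^{(d)}$ and moves each $\xi^i$ by at most $\epsilon/8$. By normalization, each averaged constraint function changes by at most $\epsilon/8$. The solution is therefore feasible in $\mathcal H_d(0)$ over $\Xi'$. ∎

**Proof of Theorem 6.** Chalermsook et al. (2017) prove the following under Gap-ETH. There are constants $\gamma_0,k_0>0$ such that, for all fixed integers $k\ge k'\ge k_0$, no algorithm with running time $O(|V|^{\gamma_0k'})$ distinguishes graphs $(V,E)$ that have a clique of size $k$ from graphs that have no clique of size $k'$.

Let $j$ be the largest even integer with $j\le1/(20\epsilon)$, and set $k=j^2$ and $k'=k/2$. Given a graph, define

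$$\Lambda=\Big\{\lambda\in[0,1/k]^V:\ \sum_u\lambda_u\le1,\ \ \lambda_u+\lambda_{u'}\le1/k\ \text{ for distinct nonadjacent }u,u'\Big\}.$$

The recourse decision $y\in\mathbb R^V$ must satisfy $\max_{\lambda\in\Lambda}\lambda^\top y\le0.95/j$. By linear programming duality, this is a deterministic linear system of polynomial size in $y$ and additional continuous recourse variables. The uncertain constraints are $g_u=\xi_u-y_u$, $u\in V$, and $\Xi$ is the unit ball.

Suppose that $C$ is a clique of size $k$, with indicator vector $\mathbf 1_C$. Take $\xi=\mathbf 1_C/j\in\Xi$ and $\lambda=\mathbf 1_C/k\in\Lambda$. Every $y\ge\xi$ satisfies $\lambda^\top y\ge1/j$, so $P(0)=\infty$.

Suppose that there is no clique of size $k/2$. For any $\lambda\in\Lambda$, the vertices with $\lambda_u>1/(2k)$ form a clique, so their total weight $\mu$ is at most $1/2$. Thus

$$\|\lambda\|_2^2\le\frac\mu k+\frac{1-\mu}{2k}\le\frac3{4k}.$$

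The rule $y_u(\xi)=\xi_u+\epsilon$ then satisfies $\lambda^\top y\le\|\lambda\|_2+\epsilon\le(\sqrt3/2+0.05)/j<0.95/j$. Hence $P(\epsilon)<\infty$.

The instance has length $|V|^{O(1)}$, with an exponent that does not depend on $\epsilon$, and $k'=\Theta(\epsilon^{-2})$. The claim follows for a sufficiently small constant $\gamma$. ∎
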